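# Spectral Neural Networks: Two-Neuron Embeddings and Training Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Spectral Neural Network (SNN) replaces an eigensolver by gradient training. For data on a manifold, Li, Sonthalia and García Trillos showed that ReLU networks approximate the leading eigenvectors, that global minimizers of the SNN loss recover them, and that the loss has a benign landscape as a function of the outputs. We show that these facts cannot be upgraded to an efficient, noise-robust training guarantee. We construct surfaces with reach bounded below whose $n$-point proximity graphs have an inverse polylogarithmic eigengap, and whose spectral embedding is approximated by two ReLU neurons. Yet any model with $N$ parameters, trained for $T$ steps with Gaussian gradient noise of relative size $\tau$, does no better than a constant network unless $NT\ge \tau^2 n/\mathrm{polylog}\,n$. In the underlying query model this tradeoff is optimal up to logarithms. On the same data, the two-neuron network is found by one supervised gradient step, or without labels by polylogarithmically many short random walks.

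## 1. Introduction

The time and memory used by an eigensolver grow at least linearly with the number of data points. An SNN [9, 13] aims to avoid this cost by storing the spectral embedding in a small network and fitting it by gradient steps. Given $x_1,\dots,x_n\in\mathbb R^d$, let
$$G_{ij}=\eta\Big(\frac{|x_i-x_j|}{\varepsilon}\Big),\qquad W=D_G^{-1/2}GD_G^{-1/2},\qquad \mathcal A_n=W+aI,\qquad \Delta_n=I-W,$$
where $a>1$ and $D_G$ is the diagonal matrix of degrees $\deg_i=\sum_jG_{ij}$. A network $f_\theta:\mathbb R^d\to\mathbb R^r$ is trained on
$$L(\theta)=\ell(Y_\theta),\qquad \ell(Y)=\|YY^\top-\mathcal A_n\|_F^2,\tag{1.1}$$
where $Y_\theta$ has rows $f_\theta(x_i)$. Write $\sigma_1\ge\sigma_2\ge\cdots$ for the eigenvalues of $\mathcal A_n$ and $v_1,v_2,\dots$ for orthonormal eigenvectors. The ambient loss $\ell$ is minimized by $Y^*=[\sqrt{\sigma_1}v_1,\dots,\sqrt{\sigma_r}v_r]$. Errors are measured by $\operatorname{dist}(Y,Y^*)=\min_O\|Y-Y^*O\|_F$, with $O$ orthogonal.

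For samples from a manifold, Li, Sonthalia and García Trillos [13] bound the size of a network that approximates $Y^*$, and show that global minimizers of $L$ approximate it too. They also prove that, given an eigengap, $\ell$ has no bad local minima and its saddles can be escaped. They leave open whether a suitably overparameterized network inherits this behavior. We ask how far such a result could go.

> **Q1** If a small network approximates $Y^*$ and the eigengap is not small, does moderate overparameterization make SNN training succeed?
>
> **Q2** If not, how much work does training need?
>
> **Q3** Does the difficulty come from the target function, from the data, or from the loss?

**Contributions.** We answer these questions with one family of surfaces. A sphere sits at each vertex of the cube $\{\pm1\}^k$, and neighboring spheres are joined by handles. Only one handle crosses a hidden hyperplane $w^\perp$, so the second eigenvector is essentially the sign of a linear function.

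The missing handles alone would reveal $w$. We hide them by thinning the other handles in a periodic pattern. The pattern keeps each side of the hyperplane well connected, and its Fourier–Walsh spectrum is almost flat. As a result, each derivative of the loss carries exponentially little information about $w$.

Our results are the following.

- Two neurons approximate $Y^*$, and the eigengap is $1/\mathrm{polylog}\,n$ (Theorem 2.1).
- With noisy gradients, every architecture needs $NT\ge\tau^2n/\mathrm{polylog}\,n$, whatever its depth, activation or update rule (Theorem 3.1 and Corollary 3.2). The underlying query bound is sharp at every noise level (Theorem 3.3).
- The same network is found in one gradient step when $v_2$ is given as a label, and in polylogarithmic time from random walks on the graph (Theorem 2.2). The difficulty therefore comes from the loss.

### 1.1. Related work

**Spectral networks.** Besides [13], approximation results appear in [12] and an analysis of the ambient landscape in [4]. Shaham et al. [15] show that representing all spectral clusterings of $n$ points takes $\Omega(n)$ finite-precision weights. That bound concerns expressiveness, which is no obstacle here.

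**Hardness on manifolds.** The closest work is by Kiani, Wang and Weber [11]. They route a manifold of bounded curvature through the corners of a cube, and so transfer hard Boolean *labels* to it. We borrow the use of the cube. In our example the supervised problem is easy, so no such transfer is available. Wikum et al. [19] study a related hardness question for query encoders in retrieval.

**Statistical queries and noisy gradients.** Our model is a Gaussian-noise form of statistical queries [10, 7], extended to sums over the edges of a sampled graph. Bounding the variance of a gradient over a hidden parameter follows Shamir [16]. The comparison with an uninformative trajectory follows Abbe and Sandon [1]. Hiding a direction behind an oscillation goes back to [5], and the flat spectrum we use is that of symmetric bent functions [14]. See [2] for the limits of such models as descriptions of plain SGD.

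**Lower bounds for eigenvectors.** Lower bounds are known for matrix–vector queries [17] and for local exploration of graphs [8]. Those instances do not come with a small network representing the eigenvector.

## 2. Surfaces with a two-neuron spectral embedding

**Assumption 2.1.** The embedding dimension is $r=2$. The kernel $\eta:[0,\infty)\to[0,1]$ is non-increasing, vanishes on $(1,\infty)$, and has $\eta(1/2)>0$. The integer $k$ is odd and sufficiently large, and
$$d=k+3,\qquad \varepsilon=k^{-16},\qquad n=k^{104}2^k.$$

Thus $k\sim\log_2n$. We have not optimized the exponents. The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $a$ and $\eta$. For $x\in\mathbb R^k\times\mathbb R^3$, we write $x'$ for its first $k$ coordinates.

### 2.1. Construction of the data

**Spheres.** Fix a smooth convex body in $\mathbb R^2\times(-\infty,0]$ whose boundary $\Sigma_0$ contains $[0,10]^2\times\{0\}$. Let $\Sigma=k^3\Sigma_0$. In its flat square choose discs $Q_{l,j}$ of radius $3$, for $l\le k$ and $j\le k^4$, centered at distinct points of $(5,5)+10\mathbb Z^2$. We start from $\{\pm1\}^k\times\Sigma$.

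**Gadgets.** In coordinates $(t,y,y_3)\in\mathbb R\times\mathbb R^2\times\mathbb R$, take the pair of discs $\{\pm1\}\times\{|y|\le3\}\times\{0\}$. We modify it inside $\{|y|<1\}$ in one of two ways, both symmetric under $t\mapsto-t$.

- For the *open* gadget, remove $\{|y|<1/2\}$ from both discs, insert the cylinder $[-1,1]\times\{|y|=1/2\}\times\{0\}$, and round the corners slightly within $\{|t|\le1,\ y_3=0\}$. This increases the area.
- For the *closed* gadget, replace both discs by the graph $y_3=\phi(y)\ge0$ of a smooth bump. Scale the bump so that the two gadgets have equal area.

A *slot* is a pair $(e,j)$, where $e=\{z,\tilde z\}$ is an edge of the cube and $j\le k^4$. If $e$ has direction $l$, we replace $\{z,\tilde z\}\times Q_{l,j}$ by a gadget, with $t=x'_l$. Any assignment of the states open and closed to the slots gives a surface $\mathcal M$. Its area $V\asymp k^62^k$ does not depend on the states.

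**States.** Draw $w$ uniformly from $\{\pm1\}^k$. If $\bar e$ is the midpoint of an edge $e$, then $\langle w,\bar e\rangle$ is an even integer. Call $e$ *crossing* if this integer is zero. Given $w$, open the slots independently, the slot $(e,j)$ with probability
$$\frac{1-\cos(\vartheta\langle w,\bar e\rangle)}2,\qquad \vartheta=\frac\pi4+\frac1k.\tag{2.1}$$
This leaves all slots on crossing edges closed. Open one of them, chosen uniformly, and call it the *bridge*.

Finally, draw $x_1,\dots,x_n$ independently and uniformly from $\mathcal M$. The triple consisting of $w$, $\mathcal M$ and the sample is the *instance*.

### 2.2. Approximation and recovery of the embedding

For $b\in\mathbb R^k$, define the two-neuron network
$$f_b(x)=\sqrt{\frac{1+a}n}\,\big(1,\ \psi(\langle b,x'\rangle)\big),\qquad \psi(t)=\operatorname{ReLU}(t+1)-\operatorname{ReLU}(t-1)-1,$$
and let $Y_b$ be its output matrix.

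**Theorem 2.1** (Two neurons and an eigengap). *On an event $\mathcal G$ of probability at least $1-e^{-ck^2}$:*

1. *$\mathcal M$ is smooth, closed, connected and orientable, with reach at least $c$.*
2. *Each row of $\mathcal A_n$ has at most $Ck^{66}$ nonzero entries, and $\sigma_2-\sigma_3\ge ck^{-60}$.*
3. *Every $Y$ with $\ell(Y)\le\ell(Y_w)$ satisfies $\operatorname{dist}(Y,Y^*)\le Ck^{-2}$. This applies to $Y_w$, and to every global minimizer of (1.1) over a class containing $f_w$.*

**Remark 2.1.** We have $(n/V)\varepsilon^6\asymp k^2\gg\log n$. This is the sampling regime of [13] for surfaces, with $n$ replaced by the number of points per unit area. By item 2, the eigengap hypothesis of [13, Section 3] holds. Since $v_1$ is proportional to $(\sqrt{\deg_i})_i$, power iteration on $v_1^\perp$ computes $Y^*$ to accuracy $1/n$ in $n\,\mathrm{polylog}\,n$ operations.

The next result concerns the Eigensolver Net of [13, Appendix A.2], which regresses on a given eigenvector. It also concerns the lazy random walk, which stays at $i$ with probability $a/(1+a)$ and otherwise moves to $j$ with probability $G_{ij}/\deg_i$.

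**Theorem 2.2** (Two fast ways to find the network). *Fix an instance in $\mathcal G$. Each of the following holds with probability at least $1-e^{-ck}$.*

1. *Take one gradient step from $b=0$ on*
$$E(b)=\sum_i\big(n^{-1/2}\psi(\langle b,x_i'\rangle)-v_2(i)\big)^2,$$
*with centered Gaussian noise of standard deviation at most $k^{-2}$ added independently to each partial derivative. For a step size depending only on $k$, the result satisfies $\operatorname{dist}(Y_b,Y^*)\le Ck^{-1/2}$.*
2. *The vector $w$ can be computed, up to sign, from the endpoints of $k^3$ independent lazy walks of length $k^{61}$ with uniform starting points.*

## 3. Cost of training an SNN

Let $\mathcal K$ be the union of the surfaces $\mathcal M$ over all assignments of states. A *pair statistic* is a quantity
$$S=\frac1n\sum_{i,j}(\mathcal A_n)_{ij}\,h(x_i,x_j)+\frac1{n^2}\sum_{i,j}g(x_i,x_j),\tag{3.1}$$
where $h,g:\mathcal K^2\to[-1,1]$ are measurable.

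A *$(q,\tau)$-algorithm* chooses $q$ pairs $(h,g)$ adaptively and receives each $S$ with independent $\mathcal N(0,\tau^2)$ noise. It then outputs a measurable function $f:\mathcal K\to\mathbb R^2$, with output matrix $Y_f$. It may be randomized, may know the law of the instance, and may use unlimited computation. It has no other access to the instance.

On $\mathcal G$, the constant network $\sqrt{(1+a)/n}\,(1,0)$ has error $\sqrt{1+a}+O(k^{-2})$. Our main theorem bounds the chance of doing better.

**Theorem 3.1** (Lower bound for pair statistics). *For every $(q,\tau)$-algorithm and every $\delta\in(0,1)$,*
$$\mathbb P\Big(\operatorname{dist}(Y_f,Y^*)\le\sqrt{1+a}-\delta\Big)\le\frac C{\delta^2k}+C\sqrt{\frac q{\tau^22^k}}.$$

To apply this to training, write a model as $f_\theta=n^{-1/2}F_\theta$ with $\theta\in\mathbb R^N$. With $F_i=F_\theta(x_i)$,
$$\partial_pL=-\frac4n\sum_{i,j}(\mathcal A_n)_{ij}\langle\partial_pF_i,F_j\rangle+\frac4{n^2}\sum_{i,j}\langle F_i,F_j\rangle\langle\partial_pF_i,F_j\rangle.\tag{3.2}$$
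At a ReLU kink, $\partial_pF_\theta$ denotes the value returned by backpropagation. The functions of $(x_i,x_j)$ being averaged in (3.2) are bounded by
$$B_p=4\max(1,\|F_\theta\|_\infty)^3\,\|\partial_pF_\theta\|_\infty,$$
with suprema over $\mathcal K$, assumed finite. A *$\tau$-noisy gradient* adds to each $\partial_pL$ an independent centered Gaussian of standard deviation $\tau B_p$. This notion is unchanged by rescaling the parameters. Larger noise is also covered, since the algorithm can add it.

**Corollary 3.2** (Training takes nearly linear work). *Let a model with $N$ parameters and its initialization be chosen independently of the instance. Suppose that some update rule, using $T$ $\tau$-noisy gradients of $L$, achieves $\operatorname{dist}(Y_\theta,Y^*)\le1$ with probability at least $1/2$. Then*
$$NT\ \ge\ c\,\tau^22^k\ \ge\ \frac{c'\,\tau^2\,n}{(\log n)^{104}}.$$

**Remark 3.1.** The ambient dimension, the inverse reach, $1/\varepsilon$, the inverse eigengap and the size of the approximating network are all polynomial in $k$. Hence no training guarantee can have $N$, $T$ and $1/\tau$ polynomial in these quantities. When $\tau=1/\mathrm{polylog}\,n$, training needs as many parameter updates as an eigensolver needs operations, up to logarithms. This does not contradict the theorems of [13], whose constants depend on $\mathcal M$.

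**Theorem 3.3** (The tradeoff is sharp). *For every $\tau>0$ there is a $(q,\tau)$-algorithm with $q\le Ck^{20}(1+\tau^22^k)$ that outputs $f_w$ or $f_{-w}$ with probability at least $1-e^{-ck}$.*

**Remark 3.2.** Corollary 3.2 covers perturbed gradient descent, as well as momentum and adaptive methods fed with noisy gradients. It does not cover exact gradients, or SGD whose only noise comes from sampling. Such SGD can emulate general polynomial-time learners on purpose-built networks [1], so an unconditional bound for all architectures is not to be expected there. The algorithm of Theorem 3.3 uses general pair statistics.

## 4. Conclusions

A small approximating network, accurate global minimizers and a benign ambient landscape do not together make SNN training efficient. The loss (1.1) sees the graph one edge at a time, and on our surfaces noisy averages over single edges hide even a linear separator.

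Theorem 2.2 suggests a remedy: form pairs from the endpoints of longer walks, in the spirit of diffusion maps [3]. We do not know whether this gives efficient training whenever the supervised problem is easy. Our surfaces grow with $n$, and the results make no claim about a fixed manifold.

## Appendix A. Auxiliary results

### A.1. Geometry and sampling

The facts in this subsection hold for every assignment of states.

Gadgets with different $(l,j)$ lie above discs at distance at least $4$. Distinct gadgets with the same $(l,j)$ lie along parallel cube edges at distance at least $2$. So in any ball of radius $c$, the surface $\mathcal M$ is congruent to a piece of $k^3\Sigma_0$ or of a gadget continued by planes. In particular it is embedded, and it is locally a graph over its tangent plane with uniformly bounded second derivatives. Its reach is therefore at least $c$.

A handle joins two copies of $\Sigma$ compatibly when they have opposite orientations. Orienting $\{z\}\times\Sigma$ by the sign of $\prod_lz_l$ therefore orients $\mathcal M$.

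For $z\in\{\pm1\}^k$, define the *block*
$$\mathcal M_z=\{x\in\mathcal M:\ z_lx'_l\ge0\text{ for all }l\}.$$
It consists of one sphere with its half-gadgets. It has area exactly $V2^{-k}$ and intrinsic diameter at most $Ck^3$. Divide each block into *cells*, namely the Voronoi regions of a maximal $\varepsilon/10$-separated set in its intrinsic metric. Each cell has diameter at most $\varepsilon/5$ and area $\asymp\varepsilon^2$. Put
$$D=\frac{n\varepsilon^2}V\int_{\mathbb R^2}\eta(|y|)\,dy\asymp k^{66}.$$

**Lemma A.1.** *Conditionally on $\mathcal M$, with probability at least $1-e^{-ck^2}$:*

1. *$\deg_i=D(1+O(\varepsilon^2))$ for every $i$.*
2. *Every cell contains $\asymp D$ sample points, and every block contains $n2^{-k}(1+O(\varepsilon^2))$.*
3. *Every gadget contains $\asymp n/V$ sample points, as does the part $\{|t|<1\}$ of every open gadget.*

*Proof.* Use graph coordinates $y$ over the tangent plane at $x$. For $|y|\le\varepsilon$, the distance to $x$ is $|y|(1+O(\varepsilon^2))$ and the area element is $1+O(\varepsilon^2)$. Since $\eta$ is monotone, this gives $\mathbb E[\deg_i\mid x_i,\mathcal M]=D(1+O(\varepsilon^2))$.

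By Bernstein's inequality, a further deviation of $D\varepsilon^2$ has probability at most $2e^{-cD\varepsilon^4}$, and $D\varepsilon^4\asymp k^2$. The same estimate applies to the counts in items 2 and 3, whose means are at least $cD$. A union bound over $e^{O(k)}$ events finishes the proof. ∎

### A.2. Two inequalities

Let $H_\pm=\{z\in\{\pm1\}^k:\pm\langle w,z\rangle>0\}$. The edges inside $H_+$ or inside $H_-$ are exactly the non-crossing edges. Expansion of monotone subsets of the cube is known in greater generality [6]. We give a short proof for our case.

**Lemma A.2.** *For $H\in\{H_+,H_-\}$ and $u:H\to\mathbb R$ with mean $\bar u$,*
$$\sum_{z\in H}(u(z)-\bar u)^2\le2k^2\sum_{\text{edges }\{z,\tilde z\}\subset H}(u(z)-u(\tilde z))^2.$$

*Proof.* By symmetry take $H=H_+$. Order each pair $z,\tilde z\in H$ so that $\langle w,z\rangle\le\langle w,\tilde z\rangle$. The numbers $w_l(\tilde z_l-z_l)$ then have a nonnegative sum. Read them cyclically, starting just after a minimal partial sum. In this order all partial sums are nonnegative. Changing the coordinates of $z$ to those of $\tilde z$ in this order gives a path inside $H$ of length at most $k$.

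For each of the $k$ cyclic orders, a given edge is used by at most $2^k$ pairs. Indeed, a directed edge fixes $k+1$ of the $2k$ bits of the pair. By Cauchy–Schwarz, the sum of $(u(z)-u(\tilde z))^2$ over unordered pairs is at most $k^22^k$ times the sum over edges. The sum over pairs equals $2^{k-1}\sum_z(u(z)-\bar u)^2$. ∎

**Lemma A.3.** *For every $Y\in\mathbb R^{n\times2}$,*
$$\ell(Y)-\ell(Y^*)\ge\Big(1-\frac{\sigma_3}{\sigma_2}\Big)\|YY^\top-Y^*Y^{*\top}\|_F^2.$$

*Proof.* Put $X=YY^\top$, $X^*=Y^*Y^{*\top}$ and $Z=\mathcal A_n-X^*$. Since $\langle X^*,Z\rangle=0$,
$$\|X-X^*-tZ\|_F^2-\|tZ\|_F^2=\|X-X^*\|_F^2-2t\langle X,Z\rangle.$$
For $t=\sigma_2/\sigma_3$, the matrix $X^*$ is a best rank-two approximation of $X^*+tZ$, by the Eckart–Young theorem. The left side is then nonnegative, so $2\langle X,Z\rangle\le(\sigma_3/\sigma_2)\|X-X^*\|_F^2$. Now use the identity with $t=1$. ∎

We also use [18, Lemma 5.4], which states that
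$$\operatorname{dist}(Y,Y^*)^2\le\frac{\|YY^\top-Y^*Y^{*\top}\|_F^2}{2(\sqrt2-1)\sigma_2}.\tag{A.1}$$

## Appendix B. Proofs of Theorems 2.1 and 2.2

Let $m\ne0$ be an even integer with $|m|<k$. Then $\vartheta m=\pi m/4+m/k$, where $\pi m/4\in\frac\pi2\mathbb Z$ and $2/k\le|m/k|<1$. So $\vartheta m$ is at distance at least $2/k$ from $2\pi\mathbb Z$.

The probability (2.1) is therefore at least $1/(2k^2)$ on every non-crossing edge. Except with probability $k2^ke^{-k^2/2}$, every such edge has an open slot. Let $\mathcal G$ be the intersection of this event with the event of Lemma A.1. We work on $\mathcal G$ throughout this appendix. Write $\lambda_i=1+a-\sigma_i$ for the eigenvalues of $\Delta_n$.

**Lemma B.1.** $\lambda_3\ge c\,\varepsilon^3k^{-12}=ck^{-60}$.

*Proof.* For $u\in\mathbb R^n$ and $U\subset\mathcal M$, let $u_U$ be the mean of $u$ over the sample points in $U$, and let
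$$\mathcal E_U=\sum_{x_i,x_j\in U}G_{ij}(u_i-u_j)^2.$$
If the union of two cells $K,K'$ has diameter at most $\varepsilon/2$, all weights inside it are at least $\eta(1/2)$. Jensen's inequality gives
$$D\sum_{x_i\in K}(u_i-u_K)^2\le C\mathcal E_K,\qquad D^2(u_K-u_{K'})^2\le C\!\!\sum_{x_i\in K,\,x_j\in K'}\!\!G_{ij}(u_i-u_j)^2.$$

For a non-crossing edge $e=\{z,\tilde z\}$, the set $U_e=\mathcal M_z\cup\mathcal M_{\tilde z}$ is connected, with intrinsic diameter at most $Ck^3$. Take a path between two of its cells, sample it at spacing $\varepsilon/10$, and erase loops. This gives a chain of at most $Ck^3/\varepsilon$ distinct cells, with consecutive cells as above. So any two cells of $U_e$ satisfy
$$(u_K-u_{K'})^2\le Ck^3\varepsilon^{-1}D^{-2}\mathcal E_{U_e}.$$
The set $U_e$ contains $\asymp n2^{-k}\asymp Dk^6\varepsilon^{-2}$ points. Hence
$$\sum_{x_i\in U_e}(u_i-u_{U_e})^2\le Ck^9\varepsilon^{-3}D^{-1}\mathcal E_{U_e}.$$
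Up to a constant, the left side dominates both $\sum_{x_i\in\mathcal M_z}(u_i-u_{\mathcal M_z})^2$ and $n2^{-k}(u_{\mathcal M_z}-u_{\mathcal M_{\tilde z}})^2$.

Suppose that $u$ has mean zero on each of the two sets $\bigcup_{z\in H_\pm}\mathcal M_z$. Split its variance on each set into the parts within and between blocks, and apply Lemma A.2 to the block means. Since $\sum_e\mathcal E_{U_e}\le k\,\mathcal E_{\mathcal M}$, we obtain
$$\sum_i\deg_i\,u_i^2\le Ck^{12}\varepsilon^{-3}\mathcal E_{\mathcal M}.$$
For $y=D_G^{1/2}u$, the left side is $|y|^2$, and $\mathcal E_{\mathcal M}=2y^\top\Delta_ny$. These vectors $y$ form a subspace of codimension two, so the min–max principle gives the claim. ∎

**Proof of Theorem 2.1.** Each of $H_\pm$ is connected, and the bridge joins them. Together with Section A.1, this proves item 1. A ball of radius $\varepsilon$ meets $O(1)$ cells, which bounds the number of nonzero entries in a row.

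Let $\chi_i=\psi(\langle w,x_i'\rangle)$, so that $Y_w=\sqrt{(1+a)/n}\,[\mathbf 1,\chi]$. Outside the bridge we have $|\langle w,x'\rangle|\ge1$, and $\chi=\operatorname{sgn}\langle w,z\rangle$ on $\mathcal M_z$. Lemma A.1 gives
$$\|Y_w^\top Y_w-(1+a)I\|_F\le C\varepsilon^2.$$
Adjacent points outside the bridge have the same value of $\chi$, because $\sqrt k\,\varepsilon<2$. So for $y\in\{\mathbf 1,\chi\}$,
$$y^\top\Delta_ny=\frac12\sum_{i,j}G_{ij}\Big(\frac{y_i}{\sqrt{\deg_i}}-\frac{y_j}{\sqrt{\deg_j}}\Big)^2\le Cn\varepsilon^4+\frac{Cn}V\le Cn\varepsilon^4.$$
Thus $\lambda_2\le C\varepsilon^4=Ck^{-64}$. With Lemma B.1, this proves item 2.

For item 3, expand the loss as
$$\ell(Y)=\|\mathcal A_n\|_F^2-2(1+a)^2+\|Y^\top Y-(1+a)I\|_F^2+2\operatorname{tr}(Y^\top\Delta_nY).$$
The last two terms are always nonnegative, and they are $O(\varepsilon^4)$ at $Y_w$. Hence $\ell(Y_w)-\ell(Y^*)\le Ck^{-64}$. If $\ell(Y)\le\ell(Y_w)$, Lemma A.3 gives
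$$\|YY^\top-Y^*Y^{*\top}\|_F\le Ck^{-2},\tag{B.1}$$
and (A.1) finishes the proof. ∎

**Proof of Theorem 2.2.** Since $v_1$ is proportional to $(\sqrt{\deg_i})_i$, we may take $|v_1-\mathbf 1/\sqrt n|\le C\varepsilon^2$. Then (B.1) with $Y=Y_w$ gives $\|v_2v_2^\top-\chi\chi^\top/n\|_F\le Ck^{-2}$. So $|v_2-\kappa\chi/\sqrt n|\le Ck^{-2}$ for some sign $\kappa$.

Let
$$\beta=2^{1-k}\binom{k-1}{(k-1)/2}\asymp k^{-1/2}.$$
For uniform $z$, this is the probability that flipping a given coordinate changes $\operatorname{sgn}\langle w,z\rangle$. Also $\mathbb E_z[z_l\operatorname{sgn}\langle w,z\rangle]=\beta w_l$.

For $l\le k$, let $X_l\in[-1,1]^n$ list the $l$-th coordinates of the sample. On $\mathcal M_z$ this coordinate equals $z_l$, except in gadgets of direction $l$. Those gadgets hold a fraction $O(k^{-2})$ of the points. Therefore
$$n^{-1/2}\langle X_l,v_1\rangle=O(k^{-2}),\qquad n^{-1/2}\langle X_l,v_2\rangle=\kappa\beta w_l+O(k^{-2}).\tag{B.2}$$

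*Item 1.* The function $\psi$ is the identity near zero, so $\partial_lE(0)=-2\kappa\beta w_l+O(k^{-2})$. With probability at least $1-e^{-ck}$, the noise vector has $\ell^1$ norm at most $2/k$. A step of size $1/(2\beta)$ then gives $\|b-\kappa w\|_1\le Ck^{-1/2}$. Since $\psi$ is $1$-Lipschitz and $\|x'\|_\infty\le1$, we get $\|Y_b-Y_{\kappa w}\|_F\le Ck^{-1/2}$. The matrices $Y_{-w}$ and $Y_w$ differ by a reflection, so Theorem 2.1 applies.

*Item 2.* The transition matrix of the walk is $D_G^{-1/2}RD_G^{1/2}$, where $R=\mathcal A_n/(1+a)$ is positive definite. For $t=k^{61}$ we have $t\lambda_2\le Ck^{-3}$ and $t\lambda_3\ge ck$. Hence $\|R^t-v_1v_1^\top-v_2v_2^\top\|\le Ck^{-3}$. If $I$ and $J$ are the endpoints of a walk, Lemma A.1 and (B.2) give
$$\mathbb E[X_1(I)X_l(J)]=\tfrac1n\langle X_1,R^tX_l\rangle+O(\varepsilon^2)=\beta^2w_1w_l+O(k^{-2}).$$
Here $\beta^2\asymp1/k$. By Hoeffding's inequality, the signs of the averages over $k^3$ walks form the vector $w_1w$, except with probability $2ke^{-ck}$. ∎

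## Appendix C. Proofs of Theorem 3.1 and Corollary 3.2

### C.1. Concentration of pair statistics

Let $\xi_s\in\{0,1\}$ indicate that slot $s$ is open. Unconditional variances below include the randomness of $w$.

**Lemma C.1.** *For deterministic numbers with $|c_s|\le1/V$, we have $\operatorname{Var}(\sum_sc_s\xi_s)\le C2^{-k}$.*

*Proof.* Opening the bridge changes the sum by at most $1/V$, so we may ignore it. Given $w$, the states are then independent, and the conditional variance is at most $k^52^k/V^2\le C2^{-k}$.

Put $c_e=\sum_jc_{(e,j)}$, so that $|c_e|\le Ck^{-2}2^{-k}$. By (2.1), the conditional mean is a constant minus $\frac12\sum_l\operatorname{Re}U_l(w)$, where
$$U_l(w)=\sum_{e\text{ of direction }l}c_e\exp(\mathrm i\vartheta\langle w,\bar e\rangle).$$
Identify the midpoints of these edges with $y\in\{\pm1\}^{[k]\setminus\{l\}}$, and write $y^A=\prod_{j\in A}y_j$. Expanding $\prod_j(\cos\vartheta+\mathrm i\,w_jy_j\sin\vartheta)$ gives
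$$U_l(w)=\sum_{A\subset[k]\setminus\{l\}}(\cos\vartheta)^{k-1-|A|}(\mathrm i\sin\vartheta)^{|A|}\,w^A\sum_yc_yy^A.$$
We have $\cos^2\vartheta\le\sin^2\vartheta=\frac12(1+\sin\frac2k)$. Applying Parseval's identity in $w$ and then in $y$,
$$\mathbb E|U_l|^2\le\Big(1+\frac2k\Big)^{k-1}\sum_yc_y^2\le Ck^{-4}2^{-k}.$$
The triangle inequality over the $k$ directions finishes the proof. ∎

**Proposition C.2.** *Every fixed pair statistic satisfies $\operatorname{Var}(S)\le C2^{-k}$.*

*Proof.* Write $S=S_h+S_g$ for the two sums in (3.1).

*Step 1: the variance given $\mathcal M$.* Resample $x_1$, and mark the new quantities with a tilde. The term $S_g$ changes by $O(1/n)$.

Suppose that both samples satisfy item 1 of Lemma A.1. Then $\mathcal A_n$ has bounded row sums, so the terms of $S_h$ involving the index $1$ contribute $O(1/n)$. For $i,j\ne1$,
$$|W_{ij}-\tilde W_{ij}|\le \frac{CW_{ij}}{D}\big(|\deg_i-\widetilde{\deg}_i|+|\deg_j-\widetilde{\deg}_j|\big).$$
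Moreover $\sum_{i\ne1}|\deg_i-\widetilde{\deg}_i|\le\deg_1+\widetilde{\deg}_1\le CD$. So $S_h$ also changes by $O(1/n)$.

In all cases $|S|\le2+a$, because $\mathbf 1^\top W\mathbf 1\le n$. The Efron–Stein inequality gives
$$\operatorname{Var}(S\mid\mathcal M)\le Cn\big(n^{-2}+e^{-ck^2}\big)\le C/n.$$

*Step 2: the conditional mean of $S_h$.* Split $S_h=S_0+\sum_sS_s$ according to whether $x_i$ lies outside all gadgets or in the gadget of slot $s$.

The variable $S_s$, including the degrees that appear in it, is determined by the sample points within $2\varepsilon$ of that gadget. This part of $\mathcal M$ depends only on $\xi_s$, and the sampling density is always $1/V$. So $\mathbb E[S_s\mid\mathcal M]$ is a function of $\xi_s$ alone. By Lemma A.1, its absolute value is at most $C/V$.

Likewise $\mathbb E[S_0\mid\mathcal M]$ is constant, since the two gadgets agree outside $\{|y|<1\}$. Hence $\mathbb E[S_h\mid\mathcal M]$ is affine in the states, with coefficients $O(1/V)$. Lemma C.1 bounds its variance by $C2^{-k}$.

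*Step 3: the conditional mean of $S_g$.* Let $\mu$ be the uniform probability measure on $\mathcal M$, and put $\bar\mu=\mathbb E\mu$ and $\zeta=\mu-\bar\mu$. For fixed $|\varphi|\le1$, the integral $\int\varphi\,d\mu$ is affine in the states, with coefficients $O(1/V)$. By Lemma C.1,
$$\mathbb E\Big(\int\varphi\,d\zeta\Big)^2\le C2^{-k}.\tag{C.1}$$
Let $\mu^*$ be the sum of the uniform probability measures on the all-open and all-closed surfaces. It is deterministic, has mass $2$, and dominates both $\mu$ and $\bar\mu$. Since $\mu\otimes\mu-\bar\mu\otimes\bar\mu=\zeta\otimes\mu+\bar\mu\otimes\zeta$,
$$\Big|\iint g\,d(\mu\otimes\mu-\bar\mu\otimes\bar\mu)\Big|\le\int\Big(\Big|\int g(\cdot,x)\,d\zeta\Big|+\Big|\int g(x,\cdot)\,d\zeta\Big|\Big)\,d\mu^*(x).$$
By Minkowski's inequality and (C.1), the right side has $L^2$ norm at most $C2^{-k/2}$. Finally, $\mathbb E[S_g\mid\mathcal M]=\iint g\,d\mu\,d\mu+O(1/n)$.

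The law of total variance combines the three steps. ∎

### C.2. A function chosen without the data

**Lemma C.3.** *For every fixed measurable $f:\mathcal K\to\mathbb R^2$ and every $\delta\in(0,1)$,*
$$\mathbb P\big(\operatorname{dist}(Y_f,Y^*)\le\sqrt{1+a}-\delta\big)\le\frac C{\delta^2k}.$$

*Proof.* We may assume $\delta\ge k^{-1/2}$. Let $F(x)$ be the projection of $\sqrt n f(x)$ onto the centered disc of radius $\sqrt{2(1+a)}$. Put
$$\Gamma=\frac1n\sum_i\chi_iF(x_i),\qquad \chi_i=\psi(\langle w,x_i'\rangle).$$

Suppose that $\mathcal G$ and the event in the statement both hold. Then $\|Y_f-Y_wO\|_F\le\sqrt{1+a}-\delta+Ck^{-2}$ for some orthogonal $O$. The rows of $\sqrt n\,Y_wO$ lie in the disc, so the same bound holds with $F/\sqrt n$ in place of $f$. The vector $\chi/\sqrt n$ has norm at most $1$, and $|Y_w^\top\chi|/\sqrt n\ge\sqrt{1+a}-C/V$. It follows that $|\Gamma|\ge\delta/2$.

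We now bound the second moment of $\Gamma$. Given $w$ and $\mathcal M$, its variance is $O(1/n)$. The gadgets have total mass $O(1/k)$, and the rest of $\mathcal M$ is deterministic. So its conditional mean is
$$2^{-k}\sum_z\gamma(z)\operatorname{sgn}\langle w,z\rangle+O(1/k)$$
for a deterministic function with $|\gamma|\le C$.

As a function of $w$, this sum is the convolution of $\gamma$ with the majority function. Majority has mean zero. Each of its other Fourier–Walsh coefficients has absolute value at most $\beta$, as one sees by pairing points along a coordinate in the index set. By Parseval's identity, the convolution has second moment at most $C\beta^2$. Thus $\mathbb E|\Gamma|^2\le C/k$, and Markov's inequality finishes the proof. ∎

### C.3. Proof of the results

**Proof of Theorem 3.1.** Let $\mathbb P$ be the joint law of the instance, the algorithm's random seed and the answers. Define a second law $\mathbb Q$, under which the instance and the seed are drawn as before. Under $\mathbb Q$, a query $(h,g)$ is answered by $\bar S+\mathcal N(0,\tau^2)$, where $\bar S$ is the mean of that fixed statistic over a fresh instance.

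Under $\mathbb Q$, all queries and the output $f$ are independent of the instance. The chain rule for relative entropy and Proposition C.2 give
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\sum_{t=1}^q\frac{\mathbb E_{\mathbb Q}(S^{(t)}-\bar S^{(t)})^2}{2\tau^2}\le\frac{Cq}{\tau^22^k},$$
where $S^{(t)}$ is the $t$-th statistic queried. By Lemma C.3, the event in the theorem has $\mathbb Q$-probability at most $C/(\delta^2k)$. Pinsker's inequality gives the stated bound under $\mathbb P$. ∎

**Proof of Corollary 3.2.** If $B_p=0$, then $\partial_pL=0$. Otherwise (3.2) shows that $\partial_pL/B_p$ is a pair statistic. The number $B_p$ can be computed without the data. So $T$ noisy gradients are simulated by $NT$ queries at noise level $\tau$. Apply Theorem 3.1 with $\delta=\sqrt2-1$. ∎

## Appendix D. Proof of Theorem 3.3

Fix an instance in $\mathcal G$. For a cube edge $e$, let $\pi_e$ be the fraction of sample points with $x_i'$ in the interior of the segment $e$. By Lemma A.1, $\pi_e\le Ck^4/V$, and hence $|\pi|^2\le C2^{-k}$. Also $\pi_e\ge c/V$ on every non-crossing edge. For $b\in\{\pm1\}^k$, let $\phi_b$ be the indicator vector of the edges cut by $b^\perp$.

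*Step 1: the numbers $\langle\phi_b,\pi\rangle$ determine $w$ up to sign.* If $b=\pm w$, only the bridge contributes, so $\langle\phi_b,\pi\rangle\le C/V$.

Otherwise, for uniform $z$, write $\langle w,z\rangle=A_1+A_2$ and $\langle b,z\rangle=A_1-A_2$. Here $A_1$ and $A_2$ are independent nonempty sums of random signs, and they have different parities. The variable $|A_2|$ takes its least value with probability at least $c/\sqrt k$, and $|A_1|$ exceeds that value with probability at least $1/2$. The same holds with the roles exchanged.

So the signs of $\langle w,z\rangle$ and $\langle b,z\rangle$ agree with probability at least $c/\sqrt k$, and disagree with probability at least $c/\sqrt k$. By the symmetry $z\mapsto-z$, this remains true within $H_+$. Lemma A.2, applied to $\operatorname{sgn}\langle b,\cdot\rangle$, shows that $b^\perp$ cuts at least $c\,2^kk^{-5/2}$ edges inside $H_+$. Hence $\langle\phi_b,\pi\rangle\ge ck^{-17/2}$.

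*Step 2: estimating all of these numbers at once.* Choose independent random signs $\omega_e$. Then $\langle\omega,\pi\rangle$ is a pair statistic. To see this, take $h=0$, let $g(x,\cdot)=\omega_e$ when $x'$ is interior to $e$, and let $g=0$ otherwise.

Multiply the noisy answer by $\langle\omega,\phi_b\rangle$. The product is an unbiased estimate of $\langle\phi_b,\pi\rangle$, with second moment at most
$$|\phi_b|^2\big(3|\pi|^2+\tau^2\big)\le Ck(1+\tau^22^k).$$
The same query serves every $b$. Average over $Ck^{19}(1+\tau^22^k)$ independent queries, and take the median of $Ck$ such averages. By the inequalities of Chebyshev and Hoeffding, all $2^k$ estimates are accurate to within $k^{-9}$, except with probability $e^{-ck}$. By Step 1, the smallest estimate is then attained at $b=w$ or $b=-w$, and the algorithm outputs $f_b$. ∎
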